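# Sharp Large Deviations Bounds for Simulation Estimators under a Blockwise Gärtner–Ellis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha(c)$ be the average of the simulation outputs completed within $c$ units of computer time, where outputs and run times may be dependent. Glynn and Juneja (2013) found the exponential decay rate of the error probability of $\alpha(c)$ from a blockwise Gärtner–Ellis limit. They also assumed super-exponential output tails, a smooth and strictly convex limit, and a suitable root of two equations. We obtain upper and lower large deviations bounds, for vector-valued outputs, from the blockwise limit alone. When the limit is strictly increasing in the run-time parameter, three consequences follow. First, their rate remains valid without the tail and smoothness assumptions, given such a root and a threshold below the largest slope of the limit. Second, a full large deviations principle holds if the limit is steep on a domain containing the non-negative run-time axis. Third, for scalar outputs, domains containing the origin, and thresholds between the mean and the largest slope, our bounds are best possible: for every limit function, every exponent between them is attained.

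**Keywords:** *Simulation, Efficiency, Large Deviations, Random Time Change*

## 1 Introduction

This paper studies how fast the error probability of a simulation estimator decreases with the computational budget $c$. If

$$\frac1c\log P(|\alpha(c)-\alpha|>\epsilon)\to-\kappa\in(-\infty,0),\tag{1}$$

then a budget of about $\kappa^{-1}\log(1/\delta)$ brings this probability down to a small level $\delta$. Glynn and Juneja (2013) therefore proposed $\kappa$ as a measure of efficiency. It complements the variance-based measure of Hammersley and Handscomb (1964) and Glynn and Whitt (1992).

Their main theorem computes $\kappa$ for dependent scalar outputs. Its basic hypothesis is that scaled log moment generating functions converge, with a limit that is additive over consecutive blocks of observations. It also requires the limit to be twice differentiable and strictly convex, the positive and negative parts of the outputs to have all exponential moments, and a pair of equations to have a suitable root. These requirements exclude exponentially distributed outputs and the queue length of the M/M/1 queue.

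We determine what the blockwise limit implies by itself. From it we construct two functions $I$, $J$ and a constant $\ell$, and we prove for Borel sets $A\subset\mathbb R^d$ that

$$-\inf_{A^\circ}J\le\liminf_{c\to\infty}\frac1c\log P(\alpha(c)\in A)\le\limsup_{c\to\infty}\frac1c\log P(\alpha(c)\in A)\le-\inf_{\bar A}\min(I,\ell).\tag{2}$$

This is Theorem 1. The remaining theorems assume that the limit is strictly increasing in the run-time parameter. Theorem 2 extends the Glynn–Juneja theorem. Theorem 3 gives a large deviations principle when the limit is steep, its domain contains the origin, and $\ell=\infty$. Theorem 4 is a converse for scalar outputs and domains containing the origin: for $a$ between the mean and the largest slope of the limit, the possible exponents of $P(\alpha(c)\ge a)$ form exactly the interval $[\min(I(a),\ell),J(a)]$.

Earlier work on randomly indexed sums mostly takes one of two routes. The first uses independence or Markov structure; see Borovkov (2022), Macci (2007), and Zamparo (2023). The last of these needs no moment conditions for independent identically distributed (iid) observations. The second route passes a sample path large deviations principle through the time change; see Puhalskii and Whitt (1997), Russell (1997), and Duffy and Rodgers-Lee (2004). This requires control of the oscillations of the partial sums. The recent functional lower bound of Borovkov and Borovkov (2026), for instance, assumes both essential smoothness and an oscillation bound.

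We assume no such control. Instead, Baire's category theorem supplies a short range of sample sizes on which the tilted averages behave uniformly well, and we choose the tilt so that the budget expires in that range. Using category to obtain local uniformity is classical; see Kingman (1963) for a probabilistic instance. To avoid smoothness we apply different tilts to consecutive blocks. The link between block additivity and convexity appears in Dembo and Zajic (1995).

Section 2 gives the framework and proves (2) and its consequences. Section 3 proves sharpness. Section 4 treats two classes of simulations in which exponential moments may fail, and Section 5 concludes.

## 2 The General Result

Let $((X_n,\tau_n):n\ge1)$ be random vectors, where $X_n\in\mathbb R^d$ is the $n$th output and $\tau_n>0$ is its run time. Write

$$S_n=X_1+\dots+X_n,\qquad T_n=\tau_1+\dots+\tau_n,\qquad \xi_n=(S_n,T_n),\qquad \bar X_n=S_n/n,$$

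with $\xi_0=0$. We assume throughout that $T_n\to\infty$ a.s., so that $N(c)=\max\{n\ge0:T_n\le c\}$ is finite. The estimator is $\alpha(c)=\bar X_{N(c)}$, with $\alpha(c)=0$ if $N(c)=0$. Parameters are written $\beta=(\theta,\eta)\in\mathbb R^d\times\mathbb R$.

**B1.** There are a non-empty open convex set $\mathcal D\subset\mathbb R^{d+1}$ and a function $\psi:\mathcal D\to\mathbb R$ such that, for all $m\ge1$, $0=t_0<\dots<t_m=1$ and $\beta_1,\dots,\beta_m\in\mathcal D$,

$$\frac1n\log E\exp\Big(\sum_{i=1}^m\beta_i\cdot(\xi_{\lfloor nt_i\rfloor}-\xi_{\lfloor nt_{i-1}\rfloor})\Big)\to\sum_{i=1}^m(t_i-t_{i-1})\psi(\beta_i)\quad\text{as }n\to\infty.$$

This is condition A1 i.) of Glynn and Juneja, imposed on $S_n$ and not on the positive and negative parts separately. No uniformity in the $t_i$ is assumed, and $\mathcal D$ need not contain the origin.

The function $\psi$ is convex and non-decreasing in $\eta$, so its subgradients $z=(y,\gamma)$ have $\gamma\ge0$. Define

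$$\mathcal C=\operatorname{conv}\{(z,\ \beta\cdot z-\psi(\beta)):\beta\in\mathcal D,\ z\in\partial\psi(\beta)\}.$$

We write points of $\mathcal C$ as $(y,\gamma,h)$ and let $K$ be the set of their $y$-components. The convex function

$$\hat\psi(\theta,\eta)=\sup_{(y,\gamma,h)\in\mathcal C}(\theta\cdot y+\eta\gamma-h)$$

maps $\mathbb R^{d+1}$ to $(-\infty,\infty]$ and equals $\psi$ on $\mathcal D$. With $\inf\emptyset=\infty$, set

$$\begin{aligned}
J(x)&=\inf\{h/\gamma:(x,\gamma,h)\in\mathcal C,\ \gamma>0\},\\
I(x)&=\sup\big(\{0\}\cup\{\eta:(\theta,\eta)\in\mathcal D,\ \psi(\theta,\eta)<\theta\cdot x\}\big),\\
\ell&=\sup\big(\{0\}\cup\{\eta:(0,\eta)\in\mathcal D\}\big).
\end{aligned}$$

Heuristically, $(y,\gamma,h)$ describes a regime with mean output $y$, mean run time $\gamma$, and probability $e^{-h}$ per observation. In this regime the budget lasts for $c/\gamma$ observations, which explains $J$. The function $I$ comes from Chernoff's bound. The constant $\ell$ accounts for the possibility that a few observations consume the entire budget.

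**Theorem 1** *Assume* **B1**. *For every open $G\subset\mathbb R^d$ and every closed $F\subset\mathbb R^d$,*

$$\liminf_{c\to\infty}\frac1c\log P(\alpha(c)\in G)\ge-\inf_GJ,\qquad\limsup_{c\to\infty}\frac1c\log P(\alpha(c)\in F)\le-\inf_F\min(I,\ell).$$

We start with an estimate that does not use B1.

**Lemma 1** *Let $\kappa>0$. Suppose that $Ee^{\kappa T_n}<\infty$ for all $n$, and that*

$$\limsup_{n\to\infty}\frac1n\log E\exp(\theta\cdot S_n+\kappa T_{n+1})<b.$$

*Then $P(\theta\cdot\alpha(c)\ge b)=O(e^{-\kappa c})$.*

**Proof.** For $n_0\ge1$, the probability is at most

$$P(T_{n_0}>c)+\sum_{n\ge n_0}P(\theta\cdot S_n\ge nb,\ T_{n+1}>c)\le e^{-\kappa c}\Big(Ee^{\kappa T_{n_0}}+\sum_{n\ge n_0}e^{-nb}Ee^{\theta\cdot S_n+\kappa T_{n+1}}\Big).$$

The last sum is finite when $n_0$ is large. ∎

**Proof of Theorem 1.** *Upper bound.* We claim that

$$P(\theta\cdot\alpha(c)\ge b)=O(e^{-\kappa c})\quad\text{if }(\theta,\eta)\in\mathcal D,\ \ b>\psi(\theta,\eta),\ \ 0<\kappa<\min(\eta,\ell).\tag{3}$$

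Choose $\eta'>\kappa$ with $(0,\eta')\in\mathcal D$. By B1 and the monotonicity of $T_n$, we have $Ee^{\kappa T_n}<\infty$ for all $n$. Fix $s\in(0,1)$. For $k\ge1$ put $n=\lceil k/s\rceil$, so that $\lfloor ns\rfloor=k$ and $n\ge k+1$. Then

$$\theta\cdot S_k+\kappa T_{k+1}\le(\theta,\eta)\cdot\xi_{\lfloor ns\rfloor}+(0,\eta')\cdot(\xi_n-\xi_{\lfloor ns\rfloor}),$$

and B1 gives

$$\limsup_{k\to\infty}\frac1k\log Ee^{\theta\cdot S_k+\kappa T_{k+1}}\le\psi(\theta,\eta)+\frac{1-s}{s}\,\psi(0,\eta').$$

Letting $s\uparrow1$ and applying Lemma 1 proves (3).

Now let $0<\kappa<\inf_F\min(I,\ell)$; if no such $\kappa$ exists, there is nothing to prove. By (3) and the definition of $I$, each $x\in F$ has an open neighborhood $\{x':\theta\cdot x'>b\}$ in which $\alpha(c)$ lies with probability $O(e^{-\kappa c})$.

Also, $(\pm re_j,\eta')\in\mathcal D$ for small $r>0$, where the $e_j$ are the coordinate vectors. So (3) gives the same estimate for the complement of a large cube. The part of $F$ inside the cube is compact, and a finite cover yields the upper bound.

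*Lower bound.* Let $(y,\gamma,h)\in\mathcal C$ with $y\in G$ and $\gamma>0$. We must show that the lower limit is at least $-h/\gamma$.

*Step 1: reduction to gradients.* At an interior point of the domain of a convex function, the subdifferential is the closed convex hull of the limits of gradients at nearby points of differentiability (Rockafellar 1970, Theorem 25.6). Since $G$ is open and $h/\gamma$ is continuous for $\gamma>0$, we may therefore assume that

$$(y,\gamma)=\sum_{i=1}^mp_iz_i,\qquad h=\sum_{i=1}^mp_i\big(\beta_i\cdot z_i-\psi(\beta_i)\big).$$

Here $z_i=(y_i,\gamma_i)=\nabla\psi(\beta_i)$, $p_i>0$ and $\sum p_i=1$. Order the terms so that $\gamma_m>0$, and put $t_i=p_1+\dots+p_i$.

*Step 2: change of measure.* Let

$$W_n=\sum_i\beta_i\cdot(\xi_{\lfloor nt_i\rfloor}-\xi_{\lfloor nt_{i-1}\rfloor}).$$

For large $n$ define $dQ_n=e^{W_n}dP/Ee^{W_n}$, with expectation $E_n$. Let $p_i(s)$ be the length of $[t_{i-1},t_i]\cap[0,s]$, and put $z(s)=(y(s),\gamma(s))=\sum_ip_i(s)z_i$.

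Fix $s\in(0,1]$ and add it to the partition. For small $\zeta\in\mathbb R^{d+1}$, B1 gives

$$\lim_{n\to\infty}\frac1n\log E_ne^{\zeta\cdot\xi_{\lfloor ns\rfloor}}=\sum_ip_i(s)\big(\psi(\beta_i+\zeta)-\psi(\beta_i)\big)=\zeta\cdot z(s)+o(|\zeta|).$$

Apply Chernoff's bound to each coordinate. For every fixed $s$ and $\epsilon>0$,

$$Q_n\big(|\xi_{\lfloor ns\rfloor}-nz(s)|>n\epsilon\big)\to0\quad\text{exponentially fast.}\tag{4}$$

*Step 3: a range of good sample sizes.* Choose $s_0\in(t_{m-1},1)$ so close to 1 that $y(s)/s\in G$ for all $s\in[s_0,1]$. By (4), this interval is the union, over large $j$, of the sets

$$A_j=\{s\in[s_0,1]:Q_n(\bar X_{\lfloor ns\rfloor}\notin G)\le n^{-2}\text{ for all }n\ge j\}.$$

By Baire's theorem, some $A_j$ is dense in an interval $[u,v]\subset[s_0,1]$ with $u<v$.

Let $n\ge j$, and let $k$ be an integer with $nu\le k<nv$. The set $[k/n,(k+1)/n)\cap[u,v]$ is an interval of positive length, so it contains a point of $A_j$. Hence $Q_n(\bar X_k\notin G)\le n^{-2}$. Summing over $k$,

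$$Q_n\big(\bar X_k\in G\text{ for all }k\in[nu,nv)\big)\ge1-1/n.\tag{5}$$

*Step 4: placing the end of the budget.* Choose $u<u'<w<v'<v$. Since $\gamma_m>0$, we have $0<\gamma(u')<\gamma(w)<\gamma(v')$. Take $n=\lfloor c/\gamma(w)\rfloor$. By (4), as $c\to\infty$,

$$Q_n\big(T_{\lfloor nu'\rfloor}\le c<T_{\lfloor nv'\rfloor}\big)\to1.$$

For large $c$, this event places both $N(c)$ and $N(c)+1$ in $[nu,nv)$. Fix $\epsilon>0$ and let

$$B_c=\Big\{\alpha(c)\in G,\ \ W_n\le n\sum_ip_i\beta_i\cdot z_i+n\epsilon\Big\}.$$

By (4) and (5), $Q_n(B_c)\to1$. Therefore

$$P(B_c)=Ee^{W_n}\,E_n[e^{-W_n};B_c]\ge\exp\big(-n(h+\epsilon)+o(n)\big).$$

So the lower limit is at least $-h/\gamma(w)$. Letting $s_0\uparrow1$ forces $\gamma(w)\to\gamma$, which completes the proof. ∎

We now identify cases in which the two bounds meet. These use a non-degeneracy condition on the run times.

**B2.** $\psi$ is strictly increasing in $\eta$.

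Under B2, every point of $\mathcal C$ has $\gamma>0$. When single long runs matter, we also use the following condition, in which $\log0=-\infty$.

**B3.** There are $\lambda\in[0,\infty]$ and deterministic functions $q_1,q_2$, with $t^{-1}\log q_i(t)\to-\lambda$ as $t\to\infty$, such that for all $n\ge0$ and $t\ge0$,

$$q_1(t)\le P(\tau_{n+1}>t\mid\xi_0,\dots,\xi_n)\le q_2(t)\quad\text{a.s.}$$

**Theorem 2** *Let $d=1$, assume* **B1** *and* **B2**, *and let $a<\sup K$. Suppose that $(\theta^*,\eta^*)\in\mathcal D$ satisfies*

*i.) $\theta^*>0$, $\eta^*>0$ and $\psi(\theta^*,\eta^*)=\theta^*a$;*

*ii.) $(a,\gamma)\in\partial\psi(\theta^*,\eta^*)$ for some $\gamma$.*

*If $\eta^*\le\ell$, then*

$$\frac1c\log P(\alpha(c)\ge a)\to-\eta^*.\tag{6}$$

*If* **B3** *holds, then the limit exists and equals $-\min(\eta^*,\lambda)$, whatever the value of $\ell$.*

**Proof.** The point $(a,\gamma,\eta^*\gamma)$ belongs to $\mathcal C$. Moving it slightly toward a point of $\mathcal C$ with $y>a$ shows that $\inf_{x>a}J(x)\le\eta^*$. Theorem 1 gives the lower bound $-\eta^*$.

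For $\eta$ slightly below $\eta^*$, B2 gives $\psi(\theta^*,\eta)<\theta^*a$. So (3) gives the upper bound $-\min(\eta^*,\ell)$, and (6) follows.

Under B3, $E[e^{\kappa\tau_{n+1}}\mid\xi_0,\dots,\xi_n]$ is bounded by a constant for each $\kappa<\lambda$. By Lemma 1, (3) then holds with $\lambda$ in place of $\ell$, giving the upper bound $-\min(\eta^*,\lambda)$. Finally, (5) with $G=(a,\infty)$ shows that $P(\bar X_k>a)>0$ for some $k$. The inequality

$$P(\alpha(c)>a)\ge P(\bar X_k>a,\ T_k\le c)\,q_1(c)\tag{7}$$

gives the lower bound $-\lambda$. ∎

Lower tails follow on replacing $X_n$ by $-X_n$.

Theorem 2 contains Theorem 1 of Glynn and Juneja. In their notation, take $\mathcal D=\{(\theta,\eta):(\theta,-\theta,\eta)\in\mathcal N\}$. Their A1 i.) gives B1. Their A2 supplies the root, whose coordinates they show to be positive when $a$ exceeds the mean. Strict convexity gives B2 and $a<\sup K$, and A2 iv.) gives $\eta^*<\ell$. Neither super-exponential tails nor differentiability is needed here.

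To dispense with the root, we use a duality lemma that concerns only the pair $(\mathcal D,\psi)$.

**Lemma 2** *Assume* **B2**. *Let $G$ be an open convex set that meets $K$, and let $\eta\le\inf_GJ$ be real. Then there is a $\theta$ with $\hat\psi(\theta,\eta)\le\inf_{x\in G}\theta\cdot x$.*

**Proof.** The convex set $\{(y,\eta\gamma-h):(y,\gamma,h)\in\mathcal C\}$ is disjoint from the open convex set $G\times(0,\infty)$. Hence there is a pair $(\theta,r)$ with

$$\theta\cdot y+r(\eta\gamma-h)<\theta\cdot x+ru\qquad\text{for all }(y,\gamma,h)\in\mathcal C,\ x\in G,\ u>0.$$

Letting $u\to\infty$ gives $r\ge0$. Taking $x=y\in G\cap K$ gives $r\ne0$. Divide by $r$ and let $u\downarrow0$. ∎

Call $\psi$ *steep* if $|\nabla\psi(\beta_k)|\to\infty$ whenever points of differentiability $\beta_k$ converge to a boundary point of $\mathcal D$. This allows kinks, and it is automatic if $\mathcal D=\mathbb R^{d+1}$.

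**Theorem 3** *Assume* **B1** *and* **B2**. *Suppose that $0\in\mathcal D$ and that $\psi$ is steep. For every Borel set $A$ with $\inf_{A^\circ}I<\ell$,*

$$-\inf_{A^\circ}I\le\liminf_{c\to\infty}\frac1c\log P(\alpha(c)\in A)\le\limsup_{c\to\infty}\frac1c\log P(\alpha(c)\in A)\le-\inf_{\bar A}I.$$

*If $\ell=\infty$, this holds for all Borel sets, and $I$ has compact convex level sets.*

**Proof.** The upper bound follows from Theorem 1. For the lower bound, we first show that

$$\hat\psi(\theta,\eta)\le\theta\cdot x\quad\text{implies}\quad\eta\le I(x).\tag{8}$$

Suppose that $\hat\psi$ were finite at a point outside $\bar{\mathcal D}$. A segment from that point to a point of $\mathcal D$ would cross $\partial\mathcal D$ in the interior of the domain of $\hat\psi$. There $\hat\psi$ is locally Lipschitz, contradicting steepness. Thus the point $(\theta,\eta)$ in (8) lies in $\bar{\mathcal D}$.

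Choose $\eta_0<0$ with $(0,\eta_0)\in\mathcal D$. By B2, $\psi(0,\eta_0)<\psi(0)=0$. Every point $(\theta',\eta')$ of the open segment from $(\theta,\eta)$ to $(0,\eta_0)$ lies in $\mathcal D$ and satisfies $\psi(\theta',\eta')<\theta'\cdot x$. This proves (8).

If $x\notin\bar K$, choose $\theta$ with $\sup_{y\in K}\theta\cdot y<\theta\cdot x$. For $0<\eta<\ell$ and large $r$,

$$\hat\psi(r\theta,\eta)\le r\sup_{y\in K}\theta\cdot y+\psi(0,\eta)\le r\theta\cdot x.$$

So $I(x)\ge\ell$ by (8).

Now let $x\in A^\circ$ with $I(x)<\ell$, and let $G\subset A$ be an open ball around $x$. Since $x\in\bar K$, the ball meets $K$. Lemma 2 and (8) give $\inf_GJ\le I(x)$, and Theorem 1 gives the lower bound.

Finally, for $\kappa\ge0$, the set $\{I\le\kappa\}$ is the intersection of the closed convex sets $\{x:\theta\cdot x\le\psi(\theta,\eta)\}$ over $(\theta,\eta)\in\mathcal D$ with $\eta>\kappa$. If $\kappa<\ell$, all small $\theta$ occur here, so the intersection is bounded. ∎

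## 3 Sharpness of the Bounds

We now show that any gap between the bounds of Theorem 1 for a scalar tail probability is unavoidable. The result applies to each admissible $\psi$ separately.

**Theorem 4** *Let $\mathcal D\subset\mathbb R^2$ be open and convex with $0\in\mathcal D$. Let $\psi:\mathcal D\to\mathbb R$ be convex and strictly increasing in $\eta$, with $\psi(0)=0$. Fix $(\alpha,\mu)\in\partial\psi(0)$ and $a\in(\alpha,\sup K)$. There is a sequence satisfying* **B1** *with this $\mathcal D$ and $\psi$, and for which*

$$\frac1c\log P(\alpha(c)\ge a)\to-\kappa,$$

*if and only if $\min(I(a),\ell)\le\kappa\le J(a)$.*

**Proof.** *Necessity.* We have $\mu>0$ and $\hat\psi(\theta,\eta)\ge\theta\alpha+\eta\mu$. Consequently,

$$\eta>0\ \text{ and }\ \hat\psi(\theta,\eta)\le\theta a\quad\text{imply}\quad\theta>0.\tag{9}$$

It follows that $\inf_{x\ge a}I(x)=I(a)$.

Every point of $\mathcal C$ has $h\ge0$, because $\hat\psi(0)=0$. So mixing a point having $y>a$ with $(\alpha,\mu,0)$ brings $y$ down to $a$ without increasing $h/\gamma$. Conversely, a point with $y=a$ is a limit of points with $y>a$. Thus $\inf_{x>a}J(x)=J(a)<\infty$, and necessity follows from Theorem 1.

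*A construction.* Take a list $(z_k,h_k)=(y_k,\gamma_k,h_k)$, $k\ge1$, with $\gamma_k>0$ and $h_k\ge0$, whose first entry is $(\alpha,\mu,0)$. Put $\phi(\beta)=\sup_k(\beta\cdot z_k-h_k)$.

Split the positive integers into consecutive batches, the $j$th having length $j$. Independently for each $j$, give batch $j$ a label

$$k\in F_j=\{1\}\cup\{k\le j:|z_k|\le\sqrt j\}$$

with probability $e^{-jh_k}/R_j$. The normalizing constant satisfies $1\le R_j\le j$. Set $(X_n,\tau_n)=z_k$ throughout a batch labeled $k$. Label 1 has probability at least $1/j$, so it occurs infinitely often and $T_n\to\infty$ a.s.

The sum $Y_j$ of the vectors in batch $j$ satisfies

$$\frac1j\log Ee^{\beta\cdot Y_j}=\frac1j\log\Big(R_j^{-1}\sum_{k\in F_j}e^{j(\beta\cdot z_k-h_k)}\Big)\to\phi(\beta).$$

A batch that meets $[1,n+1]$ has length $O(n^{1/2})$, and the norms of its vectors sum to $O(n^{3/4})$, deterministically. Hence batches cut by a partition point may be ignored. By independence, the limit in B1 holds with $\phi$ in place of $\psi$ whenever the $\phi(\beta_i)$ are finite. In the same way,

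$$\frac1n\log Ee^{\theta S_n+\eta T_{n+1}}\to\phi(\theta,\eta)\quad\text{if }\phi(\theta,\eta)<\infty.\tag{10}$$

Each $T_n$ is a bounded random variable. We now fix $\kappa$ in the stated interval and distinguish two cases.

*Case 1: $\ell\le\kappa\le I(a)$.* Let the list be a dense subset of $\mathcal C$, so that $\phi=\hat\psi$. Since $0\in\mathcal D$ and $(0,\ell)\notin\mathcal D$, separation gives a real $\sigma$ with $\mathcal D\subset\{\sigma\theta+\eta<\ell\}$.

Insert the two observations $(a,1)$ and $(\sigma V,V)$ at the start of the sequence, where $V$ is an independent exponential variable with rate $\kappa$. Because $\kappa\ge\ell$, $Ee^{(\sigma\theta+\eta)V}$ is finite on $\mathcal D$. So B1 and (10) still hold on $\mathcal D$. For $c\ge1$,

$$P(\alpha(c)\ge a)\ge P(V>c)=e^{-\kappa c}.$$

For the upper bound, let $0<\eta<\kappa$. Since $\kappa\le I(a)$, there is $(\theta',\eta')\in\mathcal D$ with $\eta'>\eta$ and $\psi(\theta',\eta')<\theta'a$. Scaling this point by $\eta/\eta'$ gives $(\theta,\eta)\in\mathcal D$ with $\psi(\theta,\eta)<\theta a$, and $\theta>0$ by (9). Also, $Ee^{\eta T_n}<\infty$ for all $n$. Lemma 1 gives $P(\alpha(c)\ge a)=O(e^{-\eta c})$, as required.

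*Case 2: $\kappa>I(a)$, or $\kappa=I(a)<\ell$.* These are the only remaining possibilities. We first find $\gamma_0>0$ such that

$$\psi(\theta,\eta)\ge\theta a+\gamma_0(\eta-\kappa)\quad\text{on }\mathcal D.\tag{11}$$

Let $H$ be the open interval obtained by projecting $\mathcal D$ on the $\eta$-axis. On $H$ define the convex function

$$\chi(\eta)=\inf\{\psi(\theta,\eta)-\theta a:(\theta,\eta)\in\mathcal D\}.$$

It is finite, since $\chi(\eta)\ge\gamma\eta-h$ for any fixed $(a,\gamma,h)\in\mathcal C$. It is negative for small $\eta<0$. By continuity and the definition of $I$, it is non-negative on $H\cap[I(a),\infty)$.

If $I(a)\in H$, any subgradient $\gamma_0$ of $\chi$ at $I(a)$ is therefore positive and satisfies (11). Otherwise $I(a)=\sup H\ge\ell$, so that $\kappa>\sup H$. Then $\gamma_0(\eta-\kappa)\le\gamma\eta-h$ on $H$ for all large $\gamma_0$, and (11) holds again.

Let the list consist of a dense subset of $\mathcal C$ and the extra entry $(a,\gamma_0,\kappa\gamma_0)$. Then

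$$\phi(\theta,\eta)=\max\big(\hat\psi(\theta,\eta),\ \theta a+\gamma_0(\eta-\kappa)\big).$$

By (11), $\phi=\psi$ on $\mathcal D$, so B1 holds.

The upper bound is trivial if $\kappa=0$. If $\kappa>0$, Lemma 2 with $G=(a,\infty)$ and (9) give $\theta>0$ with $\phi(\theta,\kappa)\le\theta a$. Take $(0,\eta_0)\in\mathcal D$ with $\eta_0<0$. Points $(\theta',\eta')$ of the open segment from $(\theta,\kappa)$ to $(0,\eta_0)$ satisfy $\theta'>0$ and $\phi(\theta',\eta')<\theta'a$. By (10) and Lemma 1, $P(\alpha(c)\ge a)=O(e^{-\eta'c})$ for $\eta'$ arbitrarily close to $\kappa$.

For the lower bound, prescribe the labels as follows. Use label 1 until both the extra entry and an entry with $y_k>a$ are available. Use the latter until a batch ends with $S_n>na$. Use the extra entry from then on.

Along this path, $\bar X_n>a$ for all large $n$, and $T_n\sim\gamma_0n$. Let $n$ be the first index with $T_n>c$. The probability of following the path through the batch containing $n$ is

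$$\exp\big(-\kappa\gamma_0n+O(\sqrt n\log n)\big)=e^{-\kappa c+o(c)},$$

and for large $c$ this event implies $\alpha(c)>a$. ∎

In the setting of Theorem 2, $I(a)=J(a)=\eta^*$. Indeed, its proof gives $J(a)\le\eta^*\le I(a)$, while $\psi(\theta,\eta)<\theta a$ implies $\eta<h/\gamma$ for every $(a,\gamma,h)\in\mathcal C$. Suppose also that $0\in\mathcal D$; then $\theta^*a\ge\theta^*\alpha+\eta^*\mu$, so $a>\alpha$. Theorem 4 shows that *(6) holds for all sequences with the given $(\mathcal D,\psi)$ if and only if $\eta^*\le\ell$.*

The block structure of B1 cannot be dropped either.

**Proposition 1** *Theorem 2 is false if* **B1** *is assumed only for $m=1$, even when $\mathcal D=\mathbb R^2$, $\psi$ is analytic and strictly convex, and $\tau_n\in\{1,2\}$.*

**Proof.** Let the $\tau_n$ be iid uniform on $\{1,2\}$, and let $U_n$ be an independent standard Gaussian random walk. Put $S_n=0$ if $n=N(2^j)$ for some $j\ge1$, and $S_n=U_n$ otherwise. Set $X_n=S_n-S_{n-1}$. Then

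$$Ee^{\theta S_n+\eta T_n}=Ee^{\eta T_n}\big(r_n+(1-r_n)e^{n\theta^2/2}\big),$$

where $r_n$ is the probability of the first alternative under the law tilted by $e^{\eta T_n}$.

That alternative requires $T_n\in\{2^j-1,2^j\}$ for some $j$, which allows at most four values in $[n,2n]$. Under the tilted law $T_n-n$ is binomial, so $r_n\to0$. Thus the limit for $m=1$ exists and is

$$\psi(\theta,\eta)=\theta^2/2+\log\big((e^\eta+e^{2\eta})/2\big).$$

For each $a>0$, the other hypotheses of Theorem 2 hold with $\theta^*=a$ and $\ell=\infty$. However, $P(\alpha(2^j)\ge a)=0$ for every $j\ge1$. ∎

## 4 Simulations without Exponential Moments

Because $\mathcal D$ need not contain the origin, Theorem 1 applies when the usual Gärtner–Ellis limit is infinite. We first consider steady-state simulation of an unbounded function.

Let $(Z_n)$ be an irreducible aperiodic Markov chain on a countable set, with transition matrix $p$ and fixed initial state $o$. Let $X_n=f(Z_n)$ and $\tau_n=g(Z_n)$. Assume that $\{f\le r\}$ is finite for each $r$, and that $0<\inf g\le\sup g<\infty$. On $\mathcal D=(-\infty,0)\times\mathbb R$, put

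$$M_\beta(i,j)=p(i,j)e^{\theta f(j)+\eta g(j)},\qquad\psi(\beta)=\lim_{n\to\infty}\frac1n\log M_\beta^n(o,o).$$

**Corollary 1** *If the average of $f$ over some cycle of positive probability is less than $a$, then $c^{-1}\log P(\alpha(c)\le a)\to-I(a)$.*

**Proof.** The weight $w=e^{\theta f+\eta g}$ is bounded. By supermultiplicativity and aperiodicity, the limit defining $\psi$ exists and is finite, and $M_\beta^n(o,o)\le\rho^n$ with $\rho=e^{\psi(\beta)}$. Irreducibility then gives $M_\beta^n(i,j)=O(\rho^n)$ for each $i,j$.

The set $\{w>\rho\}$ is finite. Splitting each path at its first and last visits to this set gives

$$\sup_i\sum_jM_\beta^n(i,j)=O(n^2\rho^n).$$

The expectation in B1 is at most a product of such suprema, and at least the product of the corresponding $(o,o)$ entries. So B1 holds. The bounds on $g$ give B2, and B3 with $\lambda=\infty$. The upper bound is now (3) with $\lambda$ in place of $\ell$.

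Repeating the given cycle shows that $\psi(\theta,0)-\theta a\to\infty$ as $\theta\to-\infty$. Hence $K$ meets $G=(-\infty,a)$. Put $\eta=\inf_GJ$, which is finite and, by Theorem 1, non-negative. Lemma 2 gives $\theta\le0$ with $\hat\psi(\theta,\eta)\le\theta a$.

For sufficiently negative $\eta_0$ we have $\psi(-1,\eta_0)<-a$. The open segment from $(\theta,\eta)$ to $(-1,\eta_0)$ lies in $\mathcal D$, and its points satisfy $\psi(\theta',\eta')<\theta'a$. So $\eta\le I(a)$, and Theorem 1 gives the lower bound. ∎

This covers the queue length of the discrete-time M/M/1 queue for every $a>0$, with state-dependent run times. In that model, $n^{-1}\log Ee^{\theta S_n}\to\infty$ for all $\theta>0$. For a fixed number of observations, such one-sided asymptotics were obtained by Meyn (2006).

Our second application includes terminating simulations and makes no moment assumption on the outputs. Let $d=1$ and let $(X_n,\tau_n)$ be stationary. Suppose that there is a constant $C$ such that, for all $n$,

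$$C^{-1}P(A)P(B)\le P(A\cap B)\le CP(A)P(B)\tag{12}$$

whenever $A$ is determined by the first $n$ observations and $B$ by the later ones. Write

$$\Lambda(\theta,\eta)=\lim_{n\to\infty}n^{-1}\log Ee^{\theta S_n+\eta T_n}\in(-\infty,\infty].$$

**Corollary 2** *Suppose in addition that $t^{-1}\log P(\tau_1>t)\to-\lambda$ with $\lambda\in[0,\infty]$, and that $P(X_1>a)>0$. Then*

$$\frac1c\log P(\alpha(c)\ge a)\to-\min(\lambda,\eta_a),\qquad\eta_a=\sup\{\eta:\Lambda(\theta,\eta)\le\theta a\text{ for some }\theta\ge0\}.$$

**Proof.** For $\nu\le0$ let

$$L_n(\theta,\nu,\eta)=\log E\exp\Big(\theta S_n+\nu\sum_{k\le n}(X_k^2+\tau_k^2)+\eta T_n\Big).$$

By (12), either every $L_n$ is infinite or $|L_{n+k}-L_n-L_k|\le\log C$. So $L=\lim L_n/n$ exists, and

$$L_n-\log C\le nL\le L_n+\log C.\tag{13}$$

By (13) and monotone convergence, $L(\theta,\nu,\eta)\uparrow\Lambda(\theta,\eta)$ as $\nu\uparrow0$. Also, (13) with $n=1$ shows that $\Lambda(0,\eta_0)<0$ for some $\eta_0<0$.

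Condition (12) gives B3. Any point with $\Lambda(\theta,\eta)\le\theta a$ can be moved slightly toward $(0,\eta_0)$ to make the inequality strict. Lemma 1 then gives the upper bound, as in Theorem 2. Inequality (7) with $k=1$ gives the lower bound $-\lambda$.

For the lower bound $-\eta_a$, consider the two-dimensional outputs $(X_n,X_n^2+\tau_n^2)$. By (12), they satisfy B1 on $\mathcal D=\{\nu<0\}$ with $\psi=L$, which is finite there. By (13), $\psi\to-\infty$ as $\eta\to-\infty$, so convexity gives B2. Also by (13), $\psi(\theta,-1,0)-\theta a\to\infty$ as $\theta\to\infty$. Hence $K$ meets $G=(a,\infty)\times\mathbb R$.

Apply Lemma 2 with $\eta=\inf_GJ$. A linear functional bounded below on $G$ has the form $(\theta,0)$ with $\theta\ge0$, so $\hat\psi(\theta,0,\eta)\le\theta a$. By convexity,

$$\Lambda(\theta,\eta)=\lim_{\nu\uparrow0}\psi(\theta,\nu,\eta)\le\hat\psi(\theta,0,\eta)\le\theta a.$$

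Thus $\inf_GJ\le\eta_a$, and Theorem 1 completes the proof. ∎

For iid observations, moment-free bounds of this kind are available from Zamparo (2023), applied to the rewards $X_n-a$. We do not claim that special case as new.

## 5 Concluding Remarks and Discussion

The blockwise limit confines the error exponent to an explicit interval, and in the setting of Theorem 4 no smaller interval will do. We close with three implications.

1. **Long runs can determine the efficiency.** Let $X_n=\tau_n$ be iid exponential with mean 1. Corollary 2, applied to $-X_n$, shows that for $0<a<1$ the exponent of $P(\alpha(c)\le a)$ is
$$\min\big(1,\ (a-1-\log a)/a\big).$$
The second term is the value given by the root equations. It overstates the efficiency exactly when $a<1/e$.

2. **Finishing the run in progress removes this loss.** Assume the hypotheses of Theorem 2 up to and including ii.), and suppose that $Ee^{\theta^*S_n+\eta^*T_n}<\infty$ for every $n$. Then $P(\bar X_{N(c)+1}\ge a)$ has exponent $\eta^*$, whatever the value of $\ell$. Step 4 of the proof of Theorem 1 gives the lower bound. For $\eta$ slightly below $\eta^*$, the upper bound follows from
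$$\sum_{n\ge1}P(S_n\ge na,\ T_n>c)\le e^{-\eta c}\sum_{n\ge1}e^{-n\theta^*a}Ee^{\theta^*S_n+\eta T_n}=O(e^{-\eta c}).$$
The price is an overrun of the budget.

3. **Two blocks suffice in the smooth case.** If $\psi$ is differentiable and strictly convex, the lower bound in Theorem 2 needs only the single tilt $(\theta^*+\epsilon,\eta^*)$, with $\epsilon\downarrow0$. Both bounds then use B1 only for $m\le2$, and Proposition 1 shows that $m=1$ is not enough.

The sequences constructed in Theorem 4 are non-stationary, as the framework permits. We have not determined whether stationarity narrows the interval for some functions $\psi$.

## References

BOROVKOV, A. A. 2022. *Compound Renewal Processes.* Cambridge University Press.

BOROVKOV, A. A., AND K. A. BOROVKOV. 2026. On large deviation principles for general random processes. arXiv:2604.27485.

DEMBO, A., AND T. ZAJIC. 1995. Large deviations: from empirical mean and measure to partial sums process. *Stochastic Processes and Their Applications* **57**, 191–224.

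DUFFY, K., AND M. RODGERS-LEE. 2004. Some useful functions for functional large deviations. *Stochastics and Stochastics Reports* **76**, 267–279.

GLYNN, P. W., AND S. JUNEJA. 2013. Asymptotic simulation efficiency based on large deviations. *ACM Transactions on Modeling and Computer Simulation* **23**, 3.

GLYNN, P. W., AND W. WHITT. 1992. The asymptotic efficiency of simulation estimators. *Operations Research* **40**, 505–520.

HAMMERSLEY, J. M., AND D. C. HANDSCOMB. 1964. *Monte Carlo Methods.* Methuen, London.

KINGMAN, J. F. C. 1963. Ergodic properties of continuous-time Markov processes and their discrete skeletons. *Proceedings of the London Mathematical Society* (3) **13**, 593–604.

MACCI, C. 2007. Large deviations for compound Markov renewal processes with dependent jump sizes and jump waiting times. *Bulletin of the Belgian Mathematical Society Simon Stevin* **14**, 213–228.

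MEYN, S. P. 2006. Large deviation asymptotics and control variates for simulating large functions. *Annals of Applied Probability* **16**, 310–339.

PUHALSKII, A. A., AND W. WHITT. 1997. Functional large deviation principles for first-passage-time processes. *Annals of Applied Probability* **7**, 362–381.

ROCKAFELLAR, R. T. 1970. *Convex Analysis.* Princeton University Press.

RUSSELL, R. 1997. *The Large Deviations of Random Time-Changes.* Ph.D. thesis, Trinity College Dublin.

ZAMPARO, M. 2023. Large deviation principles for renewal-reward processes. *Stochastic Processes and Their Applications* **156**, 226–245.
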